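\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{{\bf Proof:}}{\hfill\rule{2mm}{2mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathrm{P}\left\{#1\right\}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Non-Linear Age-of-Information with an Energy Harvesting Transmitter and Non-Negligible Service Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that runs on harvested energy must wait both for energy and for its channel. For Poisson status and energy arrivals, Zheng, Zhou, Jiang and Niu evaluated non-linear penalties of the age of information (AoI) when the service time is zero. They left open the finite buffer and the Last-Come-First-Served (LCFS) discipline when it is positive. This paper solves both cases for non-preemptive service with an arbitrary finite-mean distribution. For every buffer capacity $K\ge1$ and battery capacity $B\ge1$, the Laplace transform of the AoI is obtained under First-Come-First-Served (FCFS) and LCFS, in terms of $K+B+1$ probabilities that solve an explicit linear system. For a stable system with an infinite buffer and $B\ge2$, both transforms are reduced to one scalar function. Suppose moreover that service is exponential with rate $\mu$, and that the status rate $\lambda$ is below both $\mu$ and the energy rate $r$. We then prove that, for penalties of sufficiently slow exponential growth, the battery changes the average penalty by $(c+o(1))(\lambda/r)^B$ as $B\to\infty$. The coefficient $c$ is determined by an explicit algebraic function.
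\end{abstract}

\section{Introduction}
A remote monitor acts on the newest measurement that it holds, so its performance depends on how old that measurement is. The \emph{age of information} (AoI) \cite{kaul} is
$$\Delta(t)=t-U(t),$$
where $U(t)$ is the largest generation time among the packets delivered by time $t$. The cost of stale data is seldom proportional to its age, and Ref.~\cite{sun} therefore models it by a non-linear penalty $g(\Delta)$. Evaluating such a penalty requires the distribution of the AoI.

Without energy constraints, this distribution is known for many queues. Ref.~\cite{inoue} expresses it through the sojourn time and the peak AoI. Ref.~\cite{kesidis} treats small buffers with general service times, and Ref.~\cite{cao} treats slotted First-Come-First-Served (FCFS) queues of any finite capacity. Markovian models can be handled by stochastic hybrid systems \cite{yates} or by fluid queues \cite{akar}.

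For energy harvesting transmitters, Refs.~\cite{bacinoglu,arafa} optimize the update times when sampling can be controlled. When the packets arrive at random, Ref.~\cite{farazi} finds the average AoI of a bufferless exponential server. Ref.~\cite{abd} finds the moment generating function for exponential service and at most one waiting packet, with packets discarded when no energy is available for them.

The closest work is that of Zheng, Zhou, Jiang and Niu \cite{zheng}, where packets wait for energy in a buffer of any size $K$ and the battery has any size $B$. For zero service time, their Theorems 1--6 give the linear, exponential and threshold penalties under FCFS and Last-Come-First-Served (LCFS). For $K=\infty$, their Corollary 1 shows that the loss caused by the battery is proportional to $(\lambda/r)^B$, where $\lambda$ and $r$ are the status and energy arrival rates. For positive service time they obtain the average peak AoI under FCFS, with exponential service and $K=\infty$. Finite buffers and LCFS with positive service time are listed there as future work, and we know of no later solution for arbitrary $K$.

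The difficulty is that a positive service time makes the state two-dimensional. The system becomes an assembly-like queue \cite{bhat}, or equivalently a tandem queue with blocking \cite{neuts,grassmann}. This paper removes the zero-service-time assumption. Its contributions are as follows.
\begin{enumerate}
\item For all finite $K,B\ge1$, all Poisson rates and every service distribution with finite mean, the AoI transform is obtained under non-preemptive FCFS and LCFS (Theorems \ref{thm:F} and \ref{thm:L}). The only unknowns are $K+B+1$ probabilities, which solve an explicit linear system. For $K,B\geq 1$, the setting of \cite[Theorems 1--6]{zheng} is the case of zero service time.
\item For a stable system with $K=\infty$, $B\ge2$ and general service, the energy supply is shown to enter both transforms through one unknown scalar function (Theorem \ref{thm:inf}).
\item For $K=\infty$, exponential service of rate $\mu$ and $\lambda<\min\{r,\mu\}$, the leading term of that function as $B\to\infty$ is found in closed form. This gives the coefficient of $(\lambda/r)^B$ in the average penalty, for all penalties below a stated exponential growth rate (Theorem \ref{thm:asym}). For the average AoI, the decay rate found in \cite{zheng} persists, even when the server is slower than the harvester.
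\end{enumerate}

Several tools are taken from earlier work. The forward description of the AoI in Section \ref{sec:model} appears, for slotted queues, in \cite[Eq.~(20)]{cao}. Generating functions have been used to shrink the balance equations of other finite two-queue systems, for example in \cite{meykh}. The third contribution uses the kernel method for quarter-plane walks \cite{fim}. Our kernel is of Kreweras type, for which algebraic solutions and invariants are known \cite{flatto,bbr}. The additional task here is to control the opposite boundary, at which the battery is full.

Section \ref{sec:model} sets up the model. Sections \ref{sec:fin} and \ref{sec:inf} treat finite and infinite buffers. Section \ref{sec:num} works out an example, and Section \ref{sec:con} concludes. Proofs are in the appendices.

\section{System Model}
\label{sec:model}
\subsection{Status Update Model}
Status packets are generated by a Poisson process of rate $\lambda>0$. The buffer has $K\ge1$ places, and the packet in service does not occupy one of them. A service starts as soon as the server is free, a packet is present and the battery is non-empty. It is never interrupted.

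Service times are drawn when service starts. They are independent copies of a random variable $Y\ge0$ with $\E[Y]<\infty$. We write
$$H(s)=\E[e^{-sY}],\qquad \rho=\lambda\E[Y].$$
An atom of $Y$ at zero is allowed, in which case simultaneous services are processed one after another.

Under FCFS the oldest waiting packet is served, and an arrival to a full buffer is lost. Under LCFS the newest waiting packet is served, and an arrival to a full buffer pushes out the oldest one. As in \cite{zheng}, outdated packets are still transmitted and still consume energy. The queue lengths and the service epochs are thus the same under both disciplines.

\subsection{Energy Model}
Energy packets arrive as an independent Poisson process of rate $r>0$, and $\theta=\lambda/r$. The battery holds at most $B\ge1$ of them, and further arrivals are lost. Each service uses one energy packet, which leaves the battery when the service ends, as in \cite[Sec.~IV]{zheng}.

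The queues regenerate whenever the server is idle with a full battery. The system is called \emph{stable} if the mean regeneration cycle is finite. This always holds when $K<\infty$.

\subsection{Objective Functions}
In a stable system, the time average of a non-negative or integrable penalty is $C=\E[g(\Delta)]$, where $\Delta$ is the stationary AoI. All average penalties are therefore determined by
$$\Delta^*(s)=\E[e^{-s\Delta}].$$

Consider the stationary system, and call a packet \emph{fresh} if it is generated after time $0$. Let $\tau$ be the first time at which a fresh packet enters service. That packet is also the first fresh packet to be delivered. The event $\Delta(t)>t$ says that no fresh packet has been delivered by time $t$. Hence $\Prob{\Delta>t}=\Prob{\tau+Y>t}$ with $Y$ independent of $\tau$, and
\begin{equation}
\label{eq:fwd}
\Delta^*(s)=H(s)\,\E[e^{-s\tau}].
\end{equation}

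\section{Finite Buffer Regime}
\label{sec:fin}
When the server is idle, the buffer or the battery is empty. For $0\le n\le K$, let $p_n$ be the stationary probability that the server is idle with $n$ waiting packets and no energy. For $1\le k\le B$, let $p_{-k}$ be the probability that it is idle with $k$ energy packets. Let $\sigma_{n,k}$ be the rate of service starts that leave $n$ packets waiting and find $k$ energy packets, where $0\le n<K$ and $1\le k\le B$. Put
$$I(x,y)=\sum_{n=0}^Kp_nx^n+\sum_{k=1}^Bp_{-k}y^k,\qquad S(x,y)=\sum_{n=0}^{K-1}\sum_{k=1}^B\sigma_{n,k}x^ny^k,$$
and
$$z=\lambda(1-x)+r(1-y),\qquad \Gamma(x,y)=\frac{z}{H(z)-xy}.$$
The function $\Gamma$ does not depend on $K$ or $B$. It is analytic near $(0,0)$, $(0,1)$ and $(1,0)$. The symbol $[x^ny^k]$ extracts a Taylor coefficient at the origin.

\begin{lemma}
\label{lem:p}
For finite $K,B\ge1$, the start rates are the following linear forms in the idle probabilities:
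\begin{align}
\sigma_{n,k}&=[x^ny^{k-1}]\,\Gamma(x,y)I(x,y),\qquad k<B,\label{eq:s1}\\
\sigma_{n,B}&=\lambda p_{-B}\ind{n=0}+rp_{n+1}\ind{B=1}.\label{eq:s2}
\end{align}
With these forms substituted, $(p_{-B},\dots,p_K)$ is the unique solution of the $K+B+1$ linear equations
\begin{align}
\sum_{k=1}^B\sigma_{n,k}&=[x^n]\,\Gamma(x,1)I(x,1),\qquad 0\le n<K,\label{eq:row}\\
\sum_{n=0}^{K-1}\sigma_{n,k}&=[y^{k-1}]\,\Gamma(1,y)I(1,y),\qquad 1\le k<B,\label{eq:col}\\
\lambda p_{-B}&=rp_{1-B},\label{eq:top}\\
1&=I(1,1)+\E[Y]\,S(1,1).\label{eq:norm}
\end{align}
\end{lemma}
\begin{pf}
See Appendix \ref{app:p}.
\end{pf}

Thus the unknowns are indexed by the same states $-B,\dots,K$ as in the birth-and-death model of \cite{zheng}. The $KB$ start rates are eliminated.

Call an epoch \emph{ready} if the server is free and the battery is non-empty, so that a service could start. Let $R_0\ge0$ be the first ready epoch of the stationary system. We need two objects.
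\begin{itemize}
\item The row vector $\bb_n(s)$ has as its $k$-th entry the expectation of $e^{-sR_0}$ on the event that $n$ packets wait at time $0$ and the battery level at $R_0$ is $k$.
\item Let $L$ be the time from a service start to the next ready epoch. The $B\times B$ matrix $\bM(s)$ has as its $(k,l)$ entry the expectation of $e^{-sL}$, given starting battery level $k$, on the event that the final level is $l$.
\end{itemize}

Let $\be_1,\dots,\be_B$ be the unit row vectors, and let $\one$ be the column of ones. Define a linear map on power series in $y$ without constant term by
$$\mathcal T_s[y^k]=\begin{cases}\be_{\min\{k,B\}-1},&\min\{k,B\}\ge2,\\ \frac{r}{r+s}\,\be_1,&\min\{k,B\}=1.\end{cases}$$
Let $\langle x^n\rangle=[x^n]$ for $n<K$, and let $\langle x^K\rangle=\sum_{n\ge K}[x^n]$. Call a real number $s$ \emph{admissible} if $s>-\min\{\lambda,r\}$ and $H(s)<\infty$. Every $s\ge0$ is admissible.

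\begin{lemma}
\label{lem:b}
For finite $K,B\ge1$ and admissible $s$, the $k$-th row of $\bM(s)$ is $\mathcal T_s[y^kH(s+r-ry)]$, and for $0\le n\le K$,
\begin{equation}
\label{eq:b}
\bb_n(s)=\frac{rp_n}{r+s}\be_1+\ind{n=0}\sum_{k=1}^Bp_{-k}\be_k
+\mathcal T_s\!\left[\langle x^n\rangle\, S(x,y)\frac{H(s+r-ry)-H(z)}{\lambda-\lambda x-s}\right].
\end{equation}
The quotient is extended by continuity where its denominator vanishes.
\end{lemma}
\begin{pf}
See Appendix \ref{app:b}.
\end{pf}

No infinite sum has to be evaluated here. Each tail sum is a value at $x=1$ or $y=1$ minus finitely many Taylor coefficients.

\subsection{FCFS Discipline}
\begin{theorem}
\label{thm:F}
Under FCFS, with finite $K,B\ge1$, Poisson arrivals of any rates $\lambda,r>0$, and any service distribution with finite mean, for every admissible $s$,
\begin{align}
\Delta^*_{\rm FCFS}(s)=H(s)\Bigg\{&\sum_{n=0}^K\bb_n(s)\bM(s)^n\notag\\
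&-\frac{s}{s+\lambda}\left[\sum_{n=0}^{K-1}\bb_n(s+\lambda)\bM(s+\lambda)^n+\bb_K(s)\bM(s+\lambda)^K\right]\Bigg\}\one.\label{eq:F}
\end{align}
\end{theorem}
\begin{pf}
See Appendix \ref{app:FL}.
\end{pf}

The first sum describes the time needed to clear the backlog and obtain energy for one more packet. The bracket accounts for the case in which no fresh packet has been admitted by then.

\subsection{LCFS Discipline}
\begin{theorem}
\label{thm:L}
Under non-preemptive LCFS and the other assumptions of Theorem \ref{thm:F}, for every admissible $s$,
\begin{align}
\Delta^*_{\rm LCFS}(s)=H(s)\sum_{n=0}^K\Bigg\{\bb_n(s)\one-\bb_n(s+\lambda)\Bigg[&\sum_{j=0}^{n-1}\bM(s+\lambda)^j\big(\one-\bM(s)\one\big)\notag\\
&+\frac{s}{s+\lambda}\bM(s+\lambda)^n\one\Bigg]\Bigg\}.\label{eq:L}
\end{align}
\end{theorem}
\begin{pf}
See Appendix \ref{app:FL}.
\end{pf}

\subsection{Average Penalties}
\begin{corollary}
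\label{cor:pen}
Under the assumptions of Theorem \ref{thm:F} or \ref{thm:L}:
\begin{enumerate}
\item The average AoI is $-(\Delta^*)'(0+)$. It is finite if and only if $\E[Y^2]<\infty$.
\item For $\alpha\ne0$, the average of $\alpha^{-1}(e^{\alpha\Delta}-1)$ is finite if and only if $\alpha<\min\{\lambda,r\}$ and $H(-\alpha)<\infty$. It then equals $\alpha^{-1}(\Delta^*(-\alpha)-1)$.
\item The violation probability $\Prob{\Delta>\beta}$ has Laplace transform $(1-\Delta^*(s))/s$ in $\beta$. This transform is rational whenever $H$ is rational.
\end{enumerate}
\end{corollary}
\begin{pf}
See Appendix \ref{app:FL}.
\end{pf}

If $Y=0$, then $p_j=p_0\theta^j$, the last term of \eqref{eq:b} vanishes, and $\be_1\bM(s)=\frac r{r+s}\be_1$. Differentiating \eqref{eq:F} and \eqref{eq:L} gives the average ages
$$\frac1\lambda+\frac{p_0}{r}\left[\theta^K+\sum_{n=1}^Kn\theta^n\right]
\qquad\text{and}\qquad
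\frac1\lambda+\frac{p_0}{r}\left[\Big(\frac{\theta}{1+\theta}\Big)^{K+1}+\sum_{n=1}^K\theta^n\right],$$
which agree with Theorems 1 and 4 of \cite{zheng}.

\section{Infinite Buffer Regime}
\label{sec:inf}
\subsection{General Service Time}
When $K=\infty$, the matrices can be eliminated. Let $W$ be the stationary FCFS waiting time of a packet, and let $E$ be the battery level when its service starts. Define
$$\omega(s)=\E[e^{-sW}],\qquad \chi(s)=\frac{H(s+r)}{s+r},\qquad \varphi(s)=\lambda\chi(s)\,\E\big[e^{-sW}\ind{E=1}\big].$$

\begin{lemma}
\label{lem:W}
In a stable system with $K=\infty$ and $B\ge2$,
\begin{equation}
\label{eq:link}
\varphi(\lambda-\lambda x)=\sum_{n\ge0}p_nx^n,\qquad 0\le x<1+r/\lambda,
\end{equation}
where both sides may be infinite for $x>1$. Moreover, for $s>0$,
\begin{equation}
\label{eq:W}
\omega(s)=\frac{s\,[1-\rho+\varphi(s)-\varphi(0)]}{s-\lambda+\lambda H(s)}.
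\end{equation}
\end{lemma}
\begin{pf}
See Appendix \ref{app:inf}.
\end{pf}

In particular, $\varphi(0)$ is the probability that the battery is empty. Eq.~\eqref{eq:W} is a decomposition of the type found by Fuhrmann and Cooper \cite{fc}, with energy outages acting as vacations.

\begin{theorem}
\label{thm:inf}
In a stable system with $K=\infty$, $B\ge2$ and any service distribution with finite mean, for $s>0$,
\begin{align}
\Delta^*_{\rm FCFS}(s)&=H(s)\left[\omega(s)-\frac s{s+\lambda}\,\omega(s+\lambda)\right],\label{eq:Fi}\\
\Delta^*_{\rm LCFS}(s)&=\frac{\lambda H(s)}{s+\lambda}\Bigg\{\frac{\lambda(1-H(s))}s+\big[1-H(s)+H(s+\lambda)\big]\omega(s+\lambda)\notag\\
&\qquad\qquad\qquad+\frac{\chi(s)}{\chi(0)}\varphi(0)+\left[\frac{s\chi(s)}{\chi(s+\lambda)}-s-\lambda\right]\frac{\varphi(s+\lambda)}\lambda\Bigg\}.\label{eq:Li}
\end{align}
Setting $\varphi\equiv0$ in \eqref{eq:W}--\eqref{eq:Li} gives the transforms for unlimited energy.
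\end{theorem}
\begin{pf}
See Appendix \ref{app:inf}.
\end{pf}

For exponential service, the probabilities $p_n$ are supplied by \cite[Algorithm 1]{zheng}. By Theorem \ref{thm:inf}, the computation that gives the average peak AoI there also determines the whole AoI distribution, under both disciplines.

\subsection{Asymptotic Regime: $B\to\infty$}
Now let $Y$ be exponential with rate $\mu$, and put
$$m=\min\{r,\mu\},\qquad \Lambda=\lambda+r+\mu,\qquad \kappa=(1-\rho)(1-\theta).$$
Assume that $\lambda<m$. As shown in Appendix \ref{app:psi}, the cubic $2a^3-\Lambda a^2+\lambda r\mu$ has exactly one negative root $\zeta$ and exactly one root $\xi$ in $(0,m)$. With the principal square root, define
\begin{equation}
\label{eq:w}
w(a)=\frac{a-\xi}{a-\zeta}\sqrt{\frac{\Lambda-2\xi-a}{\Lambda-2\zeta-a}},\qquad \operatorname{Re}a<m,
\end{equation}
and
\begin{equation}
\label{eq:psi}
\psi(s)=\gamma\,\frac{1-w(\lambda-s)}{w(\lambda-s)+w(\lambda)},\qquad \gamma=-\frac{\lambda\kappa\,w'(\lambda)}{1+w(\lambda)}.
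\end{equation}
The function $\psi$ is analytic for $\operatorname{Re}s>\lambda-m$, since the singularity at $s=\lambda-\zeta$ is removable.

\begin{lemma}
\label{lem:psi}
Let $K=\infty$, let service be exponential with rate $\mu$, and let $\lambda<m$. The system is stable for all large $B$. For each $s\in(\lambda-m,\lambda]$ there is $q\in(0,1)$ such that
$$\varphi(s)=\theta^B\big[\psi(s)+O(q^B)\big],\qquad B\to\infty.$$
\end{lemma}
\begin{pf}
See Appendix \ref{app:psi}.
\end{pf}

\begin{theorem}
\label{thm:asym}
Let $K=\infty$, let service be exponential with rate $\mu$, and let $\lambda<\min\{r,\mu\}$. Put $\alpha_0=\min\{\lambda,r-\lambda,\mu-\lambda\}$ under FCFS and $\alpha_0=\lambda$ under LCFS. Let $g$ be measurable, with $e^{-\alpha t}|g(t)|$ bounded for some $\alpha<\alpha_0$. Then, as $B\to\infty$,
\begin{equation}
\label{eq:asym}
C=C_\infty+\theta^B\left[\int_0^\infty g(t)\nu(t)\dd t+o(1)\right].
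\end{equation}
Here $C_\infty$ is the average penalty of the M/M/1 queue with unlimited energy under the same discipline. The function $\nu$ does not depend on $g$, and its Laplace transform is
\begin{align}
\nu^*_{\rm FCFS}(s)&=\frac{\mu\,[\psi(s)-\psi(0)]}{s+\mu-\lambda}-\frac{\mu s(s+\lambda+\mu)}{(s+\lambda)(s+\mu)^2}\,[\psi(s+\lambda)-\psi(0)],\label{eq:nuF}\\
\nu^*_{\rm LCFS}(s)&=\frac{\lambda\mu s}{(s+\lambda)(s+\mu)}\Bigg\{\left[\frac\lambda{(s+\mu)^2}+\frac{s+2r+\mu}{(s+r)(s+r+\mu)}\right][\psi(s+\lambda)-\psi(0)]\notag\\
&\hspace{4cm}+\frac{(s+\lambda)\,\psi(s+\lambda)}{(s+r)(s+r+\mu)}\Bigg\}.\label{eq:nuL}
\end{align}
\end{theorem}
\begin{pf}
See Appendix \ref{app:asym}.
\end{pf}

\begin{corollary}
\label{cor:mean}
Under the assumptions of Theorem \ref{thm:asym}, the average AoI exceeds its value for unlimited energy by $(c+o(1))\theta^B$, where
\begin{align*}
c_{\rm FCFS}&=-\frac{\psi'(0)}{1-\rho}-\frac{1+\rho}\lambda\,[\psi(0)-\psi(\lambda)],\\
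c_{\rm LCFS}&=\left[\frac\lambda{\mu^2}+\frac{2r+\mu}{r(r+\mu)}\right][\psi(0)-\psi(\lambda)]-\frac{\lambda\psi(\lambda)}{r(r+\mu)}.
\end{align*}
Both constants are strictly positive.
\end{corollary}
\begin{pf}
See Appendix \ref{app:asym}.
\end{pf}

As $\mu\to\infty$, both $\xi$ and $-\zeta$ tend to $\sqrt{\lambda r}$, and $\psi(s)$ tends to $(r-\lambda)/(r-\lambda+s)$. The transforms \eqref{eq:nuF} and \eqref{eq:nuL} then tend to $\frac s{s+r}-\frac s{s+r-\lambda}$ and $-\frac{\lambda s}{(s+r)^2}$. These limits reproduce the six coefficients of $\theta^B$ in \cite[Table I]{zheng}.

\section{Numerical Analysis}
\label{sec:num}
Take $K=\infty$, $\lambda=1$ and $r=\mu=3$. Then $\xi=3/2$, $\zeta=-1$ and
$$w(a)=\frac{a-3/2}{a+1}\sqrt{\frac{4-a}{9-a}}.$$
This gives $\psi(0)\approx0.788$, $\psi(1)\approx0.363$ and $\psi'(0)=-(125/144)^2$.

Table \ref{tab:1} compares the limits with the values for small batteries. The latter come from the balance equations and Theorem \ref{thm:inf}. For $B=2$, for instance,
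$$\varphi(s)=\frac{3(s+6)}{7(s+3)(s^2+8s+9)}.$$

\begin{table}[h]
\centering
\caption{Outage probability and excess average AoI, divided by $\theta^B$, for $\lambda=1$ and $r=\mu=3$.}
\label{tab:1}
\begin{tabular}{|l|c|c|c|c|}
\hline
&$B=2$&$B=3$&$B\to\infty$&Zero service time \cite{zheng}\\
\hline
Probability of an empty battery&0.857&0.811&0.788&1\\
Excess average AoI, FCFS&0.714&0.602&0.564&0.167\\
Excess average AoI, LCFS&0.274&0.250&0.240&0.111\\
\hline
\end{tabular}
\end{table}

In this example the limit is within $7\%$ of the exact value at $B=3$. Neglecting the service time overestimates the probability of an empty battery. It nevertheless underestimates the AoI lost to a large battery, by a factor of about $3.4$ under FCFS and $2.2$ under LCFS.

\section{Conclusions and Future Work}
\label{sec:con}
We have determined the AoI transform of an energy harvesting transmitter with Poisson inputs, finite buffer and battery, and general non-preemptive service, under FCFS and LCFS. Unlike the zero-service formulas, the result requires the solution of a linear system, whose order is $K+B+1$. For an infinite buffer, exponential service and $\lambda<\min\{r,\mu\}$, the leading effect of a large battery is given by an algebraic function. The large-battery behavior for finite buffers or for other service distributions is not determined here, and preemptive service is not covered.

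\appendices
\section{Proof of Lemma \ref{lem:p}}
\label{app:p}
The idle states and the start states $(n,k)$ form a finite semi-Markov process. The numbers of status and energy arrivals during one service have generating function $H(z)$. Let $\Pi(x,y)$ be the generating function of the rates of departures, indexed by the numbers of waiting packets and energy packets left behind. Then
\begin{equation}
\label{eq:Pi}
y\,\Pi=\operatorname{cap}\big(S\,H(z)\big),
\end{equation}
where $\operatorname{cap}$ replaces $x^ny^k$ by $x^{\min\{n,K\}}y^{\min\{k,B\}}$.

In an idle state, a status arrival multiplies the corresponding monomial by $x$ and an energy arrival multiplies it by $y$, unless that queue is full. A monomial $x^{n+1}y^k$ with $n\ge0$ and $k\ge1$ triggers a start in state $(n,k)$. The balance equations are therefore the coefficients of $\Pi=\widehat\Pi$, where
\begin{equation}
\label{eq:bal}
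\widehat\Pi=xS+zI-\lambda(1-x)x^Kp_K-r(1-y)y^Bp_{-B}.
\end{equation}
The idle state with a full battery can be reached from every state. Hence the real solutions $(p,\sigma)$ of the balance equations form a one-dimensional space, and \eqref{eq:norm} selects the stationary one.

It remains to show that, for arbitrary real $(p,\sigma)$ and $\Pi$ defined by \eqref{eq:Pi}, the identity $\Pi=\widehat\Pi$ is equivalent to \eqref{eq:s1}--\eqref{eq:top}.

The polynomial $\widehat\Pi$ has degree at most $K$ in $x$ and at most $B$ in $y$, whereas $[y^B]\Pi=0$. We have
$$[y^B]\widehat\Pi=\sum_{n=0}^{K-1}\sigma_{n,B}x^{n+1}+\lambda(1-x)p_{-B}-r\,[y^{B-1}]I .$$
This vanishes exactly when \eqref{eq:s2} and \eqref{eq:top} hold.

Assume that they hold. Then $D=y(\Pi-\widehat\Pi)$ has degree at most $K$ in $x$ and at most $B$ in $y$, and $D(1,1)=S(1,1)-S(1,1)=0$. Such a polynomial is zero if and only if
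$$D(x,y)\equiv0 \bmod (x^K,y^B),\qquad D(x,1)\equiv0\bmod x^K,\qquad D(1,y)\equiv0\bmod y^B.$$
Indeed, the first condition removes the coefficients with $n<K$ and $k<B$. The other two then remove all remaining coefficients except that of $x^Ky^B$, which is zero because $D(1,1)=0$.

None of the three congruences is affected by the cap or by the last two terms of \eqref{eq:bal}. Each of them therefore reads $S\,(H(z)-xy)\equiv yzI$. The constant term of $H(z)-xy$ is $H(\lambda+r)$, $H(\lambda)$ or $H(r)$, respectively, and is positive. So the congruences are equivalent to $S\equiv y\Gamma I$ in the three senses. These are \eqref{eq:s1}, \eqref{eq:row} and \eqref{eq:col}.

\section{Proof of Lemma \ref{lem:b}}
\label{app:b}
Suppose that a service starts at battery level $k$ and that $N$ energy packets arrive during it. It ends at level $\min\{k+N,B\}-1$. If this level is positive, the end of the service is a ready epoch. Otherwise the next ready epoch follows after an independent exponential time of rate $r$, at level $1$. These are the two cases of $\mathcal T_s$. Since $\E[e^{-sY}y^N]=H(s+r-ry)$, the formula for $\bM(s)$ follows.

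The first two terms of \eqref{eq:b} come from the idle states. For the busy states, we weight each start state by its rate and integrate over the elapsed service time $t$. Let $x$ mark the status arrivals during the elapsed time, let $y$ mark the energy arrivals during the whole service, and discount the residual time at rate $s$. This gives
$$S(x,y)\,\E\left[e^{-r(1-y)Y}\int_0^Ye^{-\lambda(1-x)t}e^{-s(Y-t)}\dd t\right]=S(x,y)\frac{H(s+r-ry)-H(z)}{\lambda-\lambda x-s}.$$
This series has non-negative coefficients, which are summable for admissible $s$. The operator $\langle x^n\rangle$ imposes the buffer capacity, and $\mathcal T_s$ passes to the next ready epoch.

\section{Proof of Theorems \ref{thm:F} and \ref{thm:L} and Corollary \ref{cor:pen}}
\label{app:FL}
Suppose that $n$ packets wait at time $0$, and switch off the status arrivals after time $0$. These packets then enter service at ready epochs $R_0\le\dots\le R_{n-1}$. Let $R_n$ be the ready epoch that follows. Together with the battery levels, the epochs $R_j$ form a Markov renewal sequence with initial transform $\bb_n(s)$ and step transform $\bM(s)$.

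Let $X$ be the first status arrival after time $0$ in the actual system. It is exponential with rate $\lambda$ and independent of $(n,R_0,\dots,R_n)$. For $t\ge0$,
\begin{equation}
\label{eq:max}
e^{-st}-\E\big[e^{-s\max\{X,t\}}\big]=\E\big[\ind{X>t}(e^{-st}-e^{-sX})\big]=\frac s{s+\lambda}e^{-(s+\lambda)t}.
\end{equation}

\emph{FCFS.} Fresh packets do not affect the service of the old ones. If $n<K$, the arrival at $X$ is admitted, so $\tau=\max\{X,R_n\}$. By \eqref{eq:max}, this case contributes
$$\bb_n(s)\bM(s)^n\one-\frac s{s+\lambda}\bb_n(s+\lambda)\bM(s+\lambda)^n\one$$
to $\E[e^{-s\tau}]$.

If $n=K$, arrivals are lost until $R_0$. The first arrival after $R_0$ is admitted, and it occurs after an independent exponential time $X'$. Thus $\tau=R_0+\max\{X',R_K-R_0\}$, which contributes
$$\bb_K(s)\Big[\bM(s)^K-\frac s{s+\lambda}\bM(s+\lambda)^K\Big]\one.$$
Summing over $n$ and using \eqref{eq:fwd} proves \eqref{eq:F}.

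\emph{LCFS.} From time $X$ until the next service start, a fresh packet is at the head of the buffer. So $\tau$ is the first of $R_0,\dots,R_n$ that is at least $X$, and $\tau=X$ if $X>R_n$. Consequently,
$$e^{-s\tau}=e^{-sR_0}-\sum_{j=0}^{n-1}\ind{X>R_j}\big(e^{-sR_j}-e^{-sR_{j+1}}\big)-\ind{X>R_n}\big(e^{-sR_n}-e^{-sX}\big).$$
Averaging over $X$ turns the $j$-th summand into $e^{-(s+\lambda)R_j}(1-e^{-s(R_{j+1}-R_j)})$. Its expectation on the event that $n$ packets wait is $\bb_n(s+\lambda)\bM(s+\lambda)^j(\one-\bM(s)\one)$. The last term is evaluated by \eqref{eq:max}. Summing over $n$ and using \eqref{eq:fwd} proves \eqref{eq:L}. By Lemma \ref{lem:b}, all these expectations are finite for admissible $s$.

\emph{Corollary \ref{cor:pen}.} In all cases $\tau\ge R_0$, and $\tau$ is at most $R_n$ plus an exponential time of rate $\lambda$. The mean residual service time at time $0$ is $S(1,1)\E[Y^2]/2$, and the rest of $R_n$ has finite mean. This proves the first item.

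The exponential penalty is finite when $-\alpha$ is admissible. Conversely, $\tau+Y\ge\max\{X,Y\}$. Also, with probability at least $p_0>0$ the battery is empty at time $0$, and then $\tau$ is at least an exponential time of rate $r$. So the penalty is infinite if $\alpha\ge\lambda$, $\alpha\ge r$ or $H(-\alpha)=\infty$.

The third item follows by integration by parts. If $H$ is rational, so is every entry in Lemma \ref{lem:b}.

\section{Proof of Lemma \ref{lem:W} and Theorem \ref{thm:inf}}
\label{app:inf}
Attach the $j$-th service time to the $j$-th service. Under either discipline, the $j$-th service starts a time $W_j$ after the $j$-th status arrival, where $W_j$ is the FCFS waiting time. Let $E_j$ be the battery level at that start, and let $L_j$ be the time from that start to the next ready epoch. The triple $(W_j,E_j,L_j)$ is independent of the Poisson process of later status arrivals. We drop the index for a typical packet. Because $B\ge2$, the battery empties only if $E=1$ and no energy arrives during the service. Hence
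\begin{equation}
\label{eq:Lt}
\E[e^{-sL}\mid W,E]=H(s)-\ind{E=1}\,s\chi(s).
\end{equation}

\emph{Lemma \ref{lem:W}.} Services start at rate $\lambda$, and the number of packets left waiting is the number of arrivals during $W$. Thus $[y^1]S=\lambda\E[e^{-\lambda(1-x)W}\ind{E=1}]$. The balance equations of the states with an empty battery are
$$(\lambda-\lambda x+r)\sum_{n\ge0}p_nx^n=H(\lambda-\lambda x+r)\,[y^1]S .$$
This gives \eqref{eq:link} as an identity of power series. The series $\chi(\lambda-\lambda x)$ and $[y^1]S$ have non-negative coefficients, and the first converges for $|x|<1+r/\lambda$. So the identity holds on the stated range.

The next waiting time is $(W+L-X)^+$, with $X$ an independent exponential time of rate $\lambda$. Therefore
$$(\lambda-s)\,\omega(s)=\lambda\E[e^{-s(W+L)}]-s\Prob{W=0}.$$
By \eqref{eq:Lt}, $\lambda\E[e^{-s(W+L)}]=\lambda H(s)\omega(s)-s\varphi(s)$. Hence
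$$\omega(s)\,[s-\lambda+\lambda H(s)]=s\,[\varphi(s)+\Prob{W=0}].$$
Dividing by $s$ and letting $s\downarrow0$ gives $\Prob{W=0}=1-\rho-\varphi(0)$. This proves \eqref{eq:W}.

\emph{FCFS.} As in Appendix \ref{app:FL}, $\tau=\max\{X,R_n\}$. Here $R_n$ is the time that a packet arriving at time $0$ would wait. Since Poisson arrivals see time averages, it has the law of $W$. Now \eqref{eq:fwd} and \eqref{eq:max} give \eqref{eq:Fi}.

\emph{LCFS.} Let $\widetilde\Delta(t)$ be the age of the newest packet that has \emph{entered} service by time $t$. The argument for \eqref{eq:fwd} shows that $\widetilde\Delta$ has the law of $\tau$. Just after a service start, the newest packet generated so far has entered service. So $\widetilde\Delta$ then equals the time $Z$ since the last arrival. It grows with unit slope during the time $D$ until the next start. Averaging over these intervals, as in \cite{inoue,zheng}, gives
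$$\E[e^{-s\tau}]=\frac\lambda s\,\E\big[e^{-sZ}(1-e^{-sD})\big].$$

Given $(W,E,L)$, the variable $Z$ is distributed as the minimum of $W$ and an exponential time of rate $\lambda$. Its conditional transform is $(\lambda+se^{-(s+\lambda)W})/(s+\lambda)$. If a packet arrived during $W$, then $D=L$. Otherwise, which has conditional probability $e^{-\lambda W}$, we have $Z=W$ and $D=\max\{L,X\}$. By \eqref{eq:max},
$$\E[e^{-s\tau}]=\frac\lambda{s+\lambda}\left\{\frac\lambda s\E[1-e^{-sL}]+\E\Big[e^{-(s+\lambda)W}\big(1-e^{-sL}+e^{-(s+\lambda)L}\big)\Big]\right\}.$$
Substituting \eqref{eq:Lt} and the definition of $\varphi$ proves \eqref{eq:Li}.

With unlimited energy the same arguments apply with $L=Y$, which amounts to $\varphi\equiv0$.

\section{Proof of Lemma \ref{lem:psi}}
\label{app:psi}
We compare the stationary distribution with a product-form measure and bound the difference crudely. A contour integral then determines the difference on the empty-battery boundary, up to an exponentially small error. Put $m'=\max\{r,\mu\}$.

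\subsection{The Function $w$}
The cubic $2a^3-\Lambda a^2+\lambda r\mu$ is positive at $0$, so it has a negative root $\zeta$. Its values at $\lambda$, $m$ and $m'$ are
$$\lambda(r-\lambda)(\mu-\lambda)>0,\qquad m(m-\lambda)(m-m')\le0,\qquad m'(m'-\lambda)(m'-m)\ge0.$$
If $m=m'$, its derivative at $m$ is $2m(m-\lambda)>0$. In all cases, its other two roots are some $\xi\in(\lambda,m)$ and a point of $[m,m']$.

The three roots are the critical points of
$$J(a)=a(\Lambda-a)+\frac{\lambda r\mu}a.$$
Direct factorization gives
\begin{align}
J(a)-J(\lambda)&=-(a-\lambda)(a-r)(a-\mu)/a,\label{eq:J1}\\
J(a)-J(t)&=-(a-t)^2(a-\Lambda+2t)/a,\qquad t\in\{\xi,\zeta\}.\label{eq:J2}
\end{align}
By \eqref{eq:J1}, $J(\xi)<J(\lambda)=J(m)$. Taking $a=m$ in \eqref{eq:J2} then gives $\Lambda-2\zeta>\Lambda-2\xi>m$. So $w$ is meromorphic in the half-plane $\operatorname{Re}a<m$, and
\begin{equation}
\label{eq:w2}
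w(a)^2=\frac{J(a)-J(\xi)}{J(a)-J(\zeta)}.
\end{equation}
Since $w$ is not constant, $w^2$ is an invertible M\"obius function of $J$. Two facts follow in the half-plane.
\begin{itemize}
\item The equation $w^2=1$ holds only at $a=0$, the simple pole of $J$. This solution is simple, and $w(0)=-1$ because $w(0)<0$.
\item By \eqref{eq:J1}, the equation $w^2=w(\lambda)^2$ holds only at $a=\lambda$. This solution is simple, and $w(\lambda)\ne0$.
\end{itemize}
Define
$$u(a)=\frac{1-w(a)}{w(\lambda)+w(a)},\qquad v(b)=\frac{1+w(b)}{w(\lambda)-w(b)},$$
so that $\psi(s)=\gamma u(\lambda-s)$. In the half-plane, $u$ has neither zeros nor poles. The function $v$ has only a simple zero at $0$ and a simple pole at $\lambda$. The residue of $\gamma v$ at $\lambda$ is $\lambda\kappa$.

\subsection{The Kernel Curve}
Fix $a_0=\lambda-s\in[0,m)$. Choose $a_1\in(\max\{a_0,\lambda\},m)$ with $a_1\notin\{\xi,-\zeta\}$, and let $\mathcal C$ be the counterclockwise circle $|a|=a_1$.

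For $a\in\mathcal C$, let $b$ and $c$ be the roots of $t^2-(\Lambda-a)t+\lambda r\mu/a$. Then
\begin{equation}
\label{eq:abc}
a+b+c=\Lambda,\qquad abc=\lambda r\mu .
\end{equation}
Thus $a,b,c$ are the three solutions of $J(t)=J(a)$, counted with multiplicity. On $|t|=m$ we have
$$|t^2+at+\lambda r\mu/a|\le m\,(m+a_1+\lambda m'/a_1)<\Lambda m,$$
because $\lambda<a_1<m'$. By Rouch\'e's theorem, the roots can be labelled so that $|b(a)|<m<|c(a)|$. They are analytic near $\mathcal C$. By \eqref{eq:J1}, $J(a)\ne J(\lambda)=J(\mu)$ on $\mathcal C$, so $b\ne\lambda$ and $c\ne\mu$.

The map $a\mapsto b(a)$ is injective on $\mathcal C$, since $b$ determines the pair $\{a,c\}$ and $|a|<m<|c|$. The curve $c=(\Lambda-a)/(1+b/c)$ does not wind around $0$, since its numerator and denominator have positive real parts. Hence $b=\lambda r\mu/(ac)$ has winding number $-1$ around $0$. It follows that $b(\mathcal C)$ is a clockwise Jordan curve. Its interior $\Omega$ contains $0$ and lies in the disc $|b|<m$.

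On $\mathcal C$ the function $w$ is finite and non-zero. By \eqref{eq:w2}, the continuous function $w(b(a))/w(a)$ is constantly $1$ or constantly $-1$. At $a=a_1$, the root $b$ is real and lies in $(0,m)$. It differs from $a_1$, because $J'(a_1)\ne0$. By Rolle's theorem, $\xi$ lies strictly between $b$ and $a_1$, so $w$ has opposite signs at these points. Therefore
\begin{equation}
\label{eq:glue}
w(b(a))=-w(a),\qquad v(b(a))=u(a),\qquad a\in\mathcal C.
\end{equation}

Let $u_0=u(a_0)\ne0$. We claim that $u\ne u_0$ on $\mathcal C$. Otherwise $w(a)=w(a_0)$ for some $a\in\mathcal C$, so $J(a)=J(a_0)$. As $a_0<a_1$, this forces $a_0=b(a)$. Then \eqref{eq:glue} gives $w(a)=-w(a)$, which is impossible.

Let $N_1$ count the zeros of $1-u_0/u$ inside $\mathcal C$, and let $N_2$ count the zeros of $1-u_0/v$ in $\Omega$. The first function has no poles, and the second has one simple pole, at $0$. By \eqref{eq:glue} and the argument principle, $N_1=1-N_2$. Since $a_0$ is a zero, $N_1=1$ and $N_2=0$.

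Put $\varpi=\mathrm{d}\log(1-u_0/u(a))=\mathrm{d}\log(1-u_0/v(b(a)))$. Let $\Phi$ be analytic inside $\mathcal C$ and continuous up to $\mathcal C$, and let $\Psi$ be analytic in $|b|<m$. The residue theorem, applied to the two terms separately, gives
\begin{equation}
\label{eq:cauchy}
\frac1{2\pi\mathrm i}\oint_{\mathcal C}\big[\Phi(a)+\Psi(b(a))\big]\,\varpi=\Phi(a_0)-\Psi(0).
\end{equation}
Neither $\mathcal C$ nor $\varpi$ depends on $B$.

\subsection{Stability and an A Priori Bound}
Let $i$ be the number of status packets in the system, including the one in service, and let $k$ be the battery level. The pair $(i,k)$ is an irreducible Markov chain with generator
\begin{align*}
\mathcal Af(i,k)={}&\lambda[f(i+1,k)-f(i,k)]+r\ind{k<B}[f(i,k+1)-f(i,k)]\\
&+\mu\ind{i,k\ge1}[f(i-1,k-1)-f(i,k)].
\end{align*}
Below, $C_1,C_2,\dots$ are positive constants independent of $B$ and $i$. Let $x_1=a_1/\lambda>1$ and $V(i,k)=x_1^i+\frac r{r-a_1}x_1^{i-k}$. Then
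$$\mathcal AV=(1-x_1^{-1})\,x_1^i\left\{a_1-\mu\ind{i,k\ge1}+\frac{r\,x_1^{-k}}{r-a_1}\big(a_1-r\ind{k<B}\big)\right\}.$$
The expression in braces equals $a_1-r$ when $k=0$. For large $B$, it is at most $(a_1-\mu)/2$ when $i,k\ge1$. Thus
$$\mathcal AV\le-C_1x_1^i+C_2\ind{i=0}$$
for all large $B$, and Foster's criterion gives positive recurrence.

Start the chain at $(i,0)$, and let $T$ be the hitting time of $(0,B)$. Its mean is finite. Put $Q_i=\E\int_0^Tx_1^{i(t)}\dd t$. Dynkin's formula for $V$ gives
\begin{equation}
\label{eq:Q}
C_1Q_i\le V(i,0)+C_2\E[T].
\end{equation}
The non-negative function $i+B-k$ has drift $\lambda-r+r\ind{k=B}$. Hence, for any integer $n\ge1$,
$$(r-\lambda)\E[T]\le i+B+rx_1^{-n}Q_i+r\,\E\int_0^T\ind{k(t)=B,\ i(t)\le n}\dd t .$$
From any state with $k=B$ and at most $n$ packets, alternating services and energy arrivals lead to $(0,B)$ within $2n$ jumps. This has probability at least $(r\mu/\Lambda^2)^n$. Mean holding times are at most $1/\lambda$, so the last expectation is bounded by a constant that depends on $n$ but not on $B$ or $i$.

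Fix $n$ such that $rx_1^{-n}C_2/C_1\le(r-\lambda)/2$. Together with \eqref{eq:Q}, this gives $\E[T]\le C_3(B+x_1^i)$, and then
\begin{equation}
\label{eq:Q2}
Q_i\le C_4(B+x_1^i).
\end{equation}

\subsection{Comparison with the Product Form}
Let $\pi^\circ(i,k)=\kappa\rho^i\theta^{-k}$. Under $\pi^\circ$, the flow into $(i,k)$ is $(\mu\ind{i\ge1}+\lambda\ind{k\ge1}+r\ind{k<B})\pi^\circ(i,k)$. Subtracting the flow out gives
$$(\pi^\circ\mathcal A)(i,k)=\ind{k=0}\,d_i,\qquad d_i=\kappa\rho^i(\mu\ind{i\ge1}-\lambda).$$
For $|a|<\mu$ we have $\sum_id_i(a/\lambda)^i=\kappa\mu(a-\lambda)/(\mu-a)$. In particular, $\sum_id_i=0$.

Define the signed measure
$$\eta(j,k)=\sum_{i\ge0}d_i\,\E_{(i,0)}\int_0^T\ind{(i(t),k(t))=(j,k)}\dd t .$$
Since $\rho x_1=a_1/\mu<1$, the bound \eqref{eq:Q2} yields
\begin{equation}
\label{eq:eta}
\sum_{i,k}|\eta(i,k)|\,x_1^i=O(B).
\end{equation}
As $Q_i<\infty$, Dynkin's formula applies to every $f$ for which $x_1^{-i}f(i,k)$ is bounded. It gives
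\begin{equation}
\label{eq:dyn}
\sum_{i,k}\eta(i,k)\,\mathcal Af(i,k)=\sum_id_i\,[f(0,B)-f(i,0)]=-\sum_id_if(i,0).
\end{equation}
Taking indicator functions shows that $(\pi^\circ+\eta)\mathcal A=0$. The chain is ergodic with bounded rates, so the summable invariant signed measure $\pi^\circ+\eta$ is a multiple of the stationary distribution. The factor is its total mass,
$$Z_B=\theta^{-B}+O(B).$$

Write $x=a/\lambda$ and $y=b/r$, and define
$$F(a)=\sum_{i\ge0}\eta(i,0)x^i,\qquad G(b)=\sum_{k=1}^B\eta(0,k)y^k,\qquad h(a)=\sum_{i\ge0}\eta(i,B)x^i.$$
The stationary probability of $(i,0)$ is $p_i$, so \eqref{eq:link} gives
\begin{equation}
\label{eq:Z}
Z_B\,\varphi(\lambda-a_0)=F(a_0)+\frac{\kappa\mu}{\mu-a_0}.
\end{equation}

\subsection{Solution of the Boundary Equation}
Let $a\in\mathcal C$, $b=b(a)$ and $c=c(a)=\mu/(xy)$, and take $f(i,k)=x^iy^k$. By \eqref{eq:abc},
$$\mathcal Af=-\big[(c-\mu)\ind{ik=0}+(b-r)\ind{k=B}\big]f .$$
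Eq.~\eqref{eq:dyn} becomes
\begin{equation}
\label{eq:fe}
(c-\mu)[F(a)+G(b)]+(b-r)y^Bh(a)=\frac{\kappa\mu(a-\lambda)}{\mu-a}.
\end{equation}
The relations \eqref{eq:abc} also imply $\mu(a-\lambda)(b-\lambda)=(\lambda\mu-ab)(c-\mu)$, that is,
$$\frac{\mu(a-\lambda)}{(\mu-a)(c-\mu)}=-\frac\mu{\mu-a}-\frac b{\lambda-b}.$$
Set
$$\Phi(a)=F(a)+\frac{\kappa\mu}{\mu-a}-\gamma u(a),\qquad \Psi(b)=G(b)+\frac{\kappa b}{\lambda-b}+\gamma v(b).$$
By \eqref{eq:eta}, $\Phi$ is analytic inside $\mathcal C$ and continuous up to $\mathcal C$. The two poles of $\Psi$ at $\lambda$ cancel, so $\Psi$ is analytic in $|b|<m$. Moreover, $\Psi(0)=0$. Dividing \eqref{eq:fe} by $c-\mu$ and using \eqref{eq:glue}, we obtain
$$\Phi(a)+\Psi(b(a))=-\frac{b-r}{c-\mu}\Big(\frac br\Big)^Bh(a),\qquad a\in\mathcal C.$$

Let $q_1=\max_{\mathcal C}|b|/r<1$. By \eqref{eq:eta}, the right-hand side is $O(Bq_1^B)$ uniformly on $\mathcal C$. Hence \eqref{eq:cauchy} gives $\Phi(a_0)=O(Bq_1^B)$. By \eqref{eq:Z}, this says that
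$$Z_B\,\varphi(s)=\psi(s)+O(Bq_1^B).$$
The lemma follows for any $q\in(\max\{q_1,\theta\},1)$.

\section{Proof of Theorem \ref{thm:asym} and Corollary \ref{cor:mean}}
\label{app:asym}
For exponential service,
$$\chi(s)=\frac\mu{(s+r)(s+r+\mu)},\qquad \omega(s)=\frac{s+\mu}{s+\mu-\lambda}\,[1-\rho+\varphi(s)-\varphi(0)].$$
The terms of \eqref{eq:Li} simplify to
\begin{align*}
[1-H(s)+H(s+\lambda)]\,\omega(s+\lambda)&=\Big[1+\frac{\lambda s}{(s+\mu)^2}\Big][1-\rho+\varphi(s+\lambda)-\varphi(0)],\\
\frac{\chi(s)}{\chi(0)}&=1-\frac{s(s+2r+\mu)}{(s+r)(s+r+\mu)},\\
\frac1\lambda\left[\frac{s\chi(s)}{\chi(s+\lambda)}-s-\lambda\right]&=\frac{s(2s+2r+\mu+\lambda)}{(s+r)(s+r+\mu)}-1 .
\end{align*}
Substitute these expressions in \eqref{eq:Fi} and \eqref{eq:Li}, and subtract the values at $\varphi\equiv0$. The difference between the AoI transform and its counterpart for unlimited energy is then \emph{exactly} \eqref{eq:nuF} or \eqref{eq:nuL}, with $\varphi$ in place of $\psi$.

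By its definition, $\theta^{-B}\varphi$ is the Laplace transform of a finite positive measure $\Theta_B$ on $[0,\infty)$. By Lemma \ref{lem:psi}, these transforms converge to $\psi$ on $(\lambda-m,\lambda]$, which contains a neighborhood of $0$. By the continuity theorem for moment generating functions, $\Theta_B$ converges weakly to a finite positive measure $\Theta$. By analyticity, the transform of $\Theta$ is $\psi(s)$ for all $s>\lambda-m$. The exponential moments of every order below $m-\lambda$ remain bounded. Hence $e^{\delta t}\Theta_B(\mathrm dt)$ converges weakly to $e^{\delta t}\Theta(\mathrm dt)$ for every $\delta<m-\lambda$.

We may assume that $0\le\alpha<\alpha_0$. Each coefficient of $\psi(s)$, $\psi(s+\lambda)$ or $\psi(0)$ in \eqref{eq:nuF} and \eqref{eq:nuL} is a strictly proper rational function whose poles lie in $(-\infty,-\alpha_0]$. It is therefore the transform of a function $f$ with $e^{\alpha t}f\in L^1$. So the difference of the two AoI laws, divided by $\theta^B$, has a density $\nu_B$. This density is a finite sum of convolutions of such functions $f$ with the measures
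$$\Theta_B,\qquad e^{-\lambda t}\Theta_B,\qquad \Theta_B([0,\infty))\,\delta_0 ,$$
where $\delta_0$ is the unit mass at $0$. The first of these occurs only under FCFS, where $\alpha<m-\lambda$. Thus each measure that occurs still converges weakly after multiplication by $e^{\alpha t}$.

Multiplication by $e^{\alpha t}$ distributes over convolution. Also, convolution with a fixed $L^1$ function turns weak convergence of finite positive measures into convergence in $L^1$, because translation is a bounded continuous map into $L^1$. It follows that
$$\int_0^\infty e^{\alpha t}|\nu_B(t)-\nu(t)|\dd t\to0,$$
where $\nu$ has transform \eqref{eq:nuF} or \eqref{eq:nuL}. This proves \eqref{eq:asym}.

For $g(t)=t$, the coefficient is $-(\nu^*)'(0)$, which gives the formulas of Corollary \ref{cor:mean}. The function $\psi$ is a non-constant transform of a positive measure. It is therefore positive and convex, and $\psi'(0)<0$. Convexity gives $\psi(0)-\psi(\lambda)\le-\lambda\psi'(0)$, and so
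$$c_{\rm FCFS}\ge-\psi'(0)\,\frac{\rho^2}{1-\rho}>0.$$
Finally, $\varphi(\lambda)/\varphi(0)\le\chi(\lambda)/\chi(0)\le r/(r+\lambda)$. In the limit this gives $\psi(0)-\psi(\lambda)\ge\lambda\psi(\lambda)/r$, and hence $c_{\rm LCFS}\ge\lambda\psi(\lambda)/r^2>0$.

\end{document}
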